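# Near-Clairvoyant Purchasing Policy for Mean-Reverting Items in a Supply Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the purchase of $k$ identical items at fluctuating prices, for a supply network with arbitrary deadlines, capacities, lead times, and convex holding, backlog and transportation costs. The prices may follow a mean-reverting process, or any other Gaussian process whose standard deviations are at most $\sigma$. We prove that a simple threshold policy pays, in expectation, at most $5\sigma$ per item more than a clairvoyant buyer who knows all prices in advance. The bound does not depend on the horizon, the network, or the means and correlations of the prices, and no policy can replace the constant $5$ by one below $\sqrt{2/\pi}$. The threshold is the expected hindsight indifference price plus a fixed margin, and it is computed from simulated minimum cost flow problems. Without the margin the loss is unbounded. For log-normal prices under a linear matroid constraint, a policy of the same form has competitive ratio $e^{O(\sigma+\sigma^2)}$, and the order of this exponent is optimal.

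## 1 Introduction

In this paper, we ask how much a buyer of a mean-reverting commodity loses by not knowing its future prices. Dourban and Yedidsion [6] considered one item, one deadline and a first order autoregressive ($AR(1)$) price. They showed that the optimal policy is a threshold in time, which they computed by dynamic programming. Most purchasing operations are larger. A fuel distributor, for example, serves several sites on many dates, from several markets, through tanks and pipelines of limited capacity. Its purchases compete for these capacities, and its prices are driven by several correlated factors (see Schwartz [25]). The state of the dynamic program then contains all stock levels and all factors. We show that a tractable threshold policy nevertheless comes within a fixed number of standard deviations per item of perfect foresight.

The inventory literature on random prices has concentrated on the structure of optimal policies and on numerical work. Kalymon [14] and Golabi [10] established price dependent policies for a single location, and Berling and Martínez-de-Albéniz [1] treated diffusion prices unit by unit. Goel and Gutierrez [9] studied a multiechelon system, and Secomandi [26] examined the reoptimization heuristics used in commodity storage. Such heuristics are usually evaluated instance by instance against bounds that grant the buyer future information, as in Brown et al. [2].

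Worst case comparisons with a clairvoyant are known as prophet inequalities. For independent rewards, half of the clairvoyant's value can be obtained for one item (Krengel and Sucheston [16]) and under a matroid constraint (Kleinberg and Weinberg [15]). Under arbitrary dependence no constant ratio is possible; see Hill and Kertz [12], who also survey additive bounds for uniformly bounded variables. Positive results have been obtained under pairwise independence [3], sparse linear correlations [13], Markov random fields of bounded degree [19], and a common additive factor [5]. None of these gives a guarantee that is uniform over slowly reverting prices. For a buyer who must purchase, even two independent prices can make the ratio unbounded, and Livanos and Mehta [18] obtain constant ratios for a single item with i.i.d. prices.

Our policy is a variant of hindsight optimization (Chong et al. [4]), which evaluates each action by solving the clairvoyant's problem on simulated futures. Mercier and Van Hentenryck [20] bound the loss of such policies by an instance dependent anticipatory gap. Vera and Banerjee [27] obtain horizon independent losses for allocation problems with finitely many request types, with constants that depend on the distribution of the types. In our model plain hindsight optimization fails, because it postpones purchases for too long.

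In this work, we show that a fixed margin repairs this failure in every network and under every Gaussian correlation structure. With $n$ offers, the elementary bound on the loss is $\sigma\sqrt{2\ln n}$ per item, obtained by following the plan that is optimal for the mean prices. We replace it by $5\sigma$ (Theorem 1 and Corollary 1). Mean reversion keeps $\sigma$ bounded, so the value of a perfect price forecast is bounded per item over all horizons. For log-normal prices we obtain a ratio that depends only on $\sigma$ (Theorem 2). To our knowledge, neither bound was known, even for $AR(1)$ prices with capacity constraints.

The difficulty is that each of the $n-k$ declined offers causes a small expected loss, and these losses must be charged to $k$ items that can substitute for each other in complicated ways. We encode the substitutions by lattices over a ring of power series, following the theory of valuated matroids [7], [21]. We then keep the declined offers in a fictitious reserve, and release a part of the reserve whenever the real offers can only just cover half of it. A Gaussian comparison shows that these releases are cheap. The comparison adapts the rotation argument of Maurey and Pisier [22]. The release rule is a slope condition of the Harder–Narasimhan type [11], related in spirit to the chain construction of Feldman et al. [8].

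Section 2 sets up the model. Section 3 constructs the policy and proves its guarantee. Section 4 shows that the guarantee has the right order and that its assumptions are needed, and then treats log-normal prices.

## 2 Model

A buyer receives $n$ offers in a fixed order and must accept exactly $k\ge1$ of them. Offer $i$ is for one item at price $X_i$, and it is accepted or declined irrevocably. A period with several items on sale, or with several suppliers, is listed as several offers. Buying the set $B$ costs

$$\omega(B)+\sum_{i\in B}X_i, \tag{1}$$

where $\omega(B)\in\mathbb R\cup\{\infty\}$ is a known *logistic cost*. A $k$-set with finite logistic cost is a *plan*. We assume that a plan exists.

Our main example is a *supply network*: a directed graph without loops, with integer capacities and nonnegative unit costs on its arcs. Each offer delivers its item to a given node, and $k$ unit demands are located at given nodes. Here $\omega(B)$ is the minimum cost of an integer flow from the offers in $B$ to the demands. When the nodes are pairs of a location and a period, the arcs describe storage, shipments with lead times, and backlogging. Parallel arcs describe convex costs.

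Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors of a common finite dimension, where $\xi_i$ is observed just before decision $i$. For some $\sigma>0$, the prices satisfy

$$X_i=f_i(\xi_1,\dots,\xi_i),\qquad f_i \text{ is } \sigma\text{-Lipschitz in the Euclidean norm}. \tag{2}$$

By the Cholesky decomposition, eq. (2) covers every Gaussian process with $\operatorname{Var}X_i\le\sigma^2$, whatever its means and correlations. It also allows price floors and caps. For the process of [6],

$$X_t-\theta=(1-K\,dt)(X_{t-dt}-\theta)+\sigma_0\varepsilon_t,\qquad \varepsilon_t\sim N(0,dt),\quad |1-K\,dt|<1,$$

we may take $\sigma=\sigma_0/\sqrt{K(2-K\,dt)}$, for every horizon and every initial price.

We write $E_i$ and $\Pr_i$ for conditioning on $\xi_1,\dots,\xi_i$. A policy bases decision $i$ on these variables and always ends with a plan. Let $V$ be the smallest expected cost of a policy, and let

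$$V^P=E\min_B\Big\{\omega(B)+\sum_{i\in B}X_i\Big\}\le V$$

be the expected cost of the clairvoyant.

We use only one property of the network. For a field $\mathbb F$, let $\mathbb F((z))$ be the field of formal Laurent series. Let $\operatorname{ord}$ denote the lowest exponent of a series, with $\operatorname{ord}0=\infty$.

**Definition 1** *Determinantal Cost*

The cost $\omega$ is determinantal if there is a constant $\kappa$ with the following property. For every $\eta>0$ there are a finite field $\mathbb F$ and vectors $v_1,\dots,v_n\in\mathbb F((z))^k$ such that $v_B=(v_i)_{i\in B}$ is a basis exactly when $B$ is a plan, and in that case

$$|\omega(B)-\eta\operatorname{ord}\det v_B|\le\kappa\eta .$$

**Lemma 1** *The logistic cost of every supply network is determinantal. So is the cost that equals $0$ on the bases of a matroid representable over some field and $\infty$ elsewhere, and in this case we can take $v_i\in\mathbb F^k$.*

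**Proof.** The construction is given in Appendix 1. ∎

## 3 Hindsight based solution

Let $A_i$ be the set of offers bought before offer $i$. For $A\subseteq\{1,\dots,i-1\}$, the clairvoyant's cost of completing $A$ is

$$C_i(A)=\min\Big\{\omega(A\cup B)+\sum_{j\in B}X_j:\ B\subseteq\{i,\dots,n\},\ |A\cup B|=k\Big\},$$

with $\min\emptyset=\infty$. In a supply network this is a minimum cost flow problem.

**Definition 2** *Hindsight Indifference Price*

The hindsight indifference price of offer $i$ is

$$Q_i=C_{i+1}(A_i)-C_{i+1}(A_i\cup\{i\}).$$

Under any policy at least one of the two terms is finite, and their finiteness does not depend on future prices. If $Q_i=+\infty$ the offer must be bought, and if $Q_i=-\infty$ it must be declined. We call these decisions *forced*. A *threshold policy* $\mathbf b$ takes the forced decisions, and otherwise buys exactly when $X_i\le b_i$, where $b_i$ is known at decision $i$. Its expected cost is denoted by $V_{\mathbf b}$.

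**Theorem 1** *Let $\omega$ be determinantal and let the prices satisfy eq. (2). Suppose that at every unforced decision*

$$E_i[Q_i]+2.4\,\sigma\le b_i\le E_i[Q_i]+2.8\,\sigma. \tag{3}$$

*Then*

$$V^P\le V\le V_{\mathbf b}\le V^P+4.96\,\sigma k .$$

The proof occupies Sections 3.1–3.4. The lattices introduced there serve only the analysis and are not computed by the policy.

### 3.1 Lattice representation of the hindsight cost

Fix $\eta>0$, the vectors $v_i$ of Definition 1, and an integer $L\ge1$. Let $x_i=\lfloor X_i/\eta\rfloor$ and $\mathcal O=\mathbb F[[z]]$. Adding a scalar to a price vector means adding it to every coordinate.

A *lattice* is a finitely generated $\mathcal O$-submodule of $\mathbb F((z))^k$ that spans this space. There are countably many lattices, and each has an $\mathcal O$-basis of $k$ vectors. Let $D(\Lambda)$ be the order of the determinant of a basis of $\Lambda$. By the Cauchy–Binet formula, $D(\Lambda)$ is the minimum of $\operatorname{ord}\det$ over the $k$-subsets of any generating set. By the Smith normal form, $D(\Lambda')-D(\Lambda)=\dim_{\mathbb F}\Lambda/\Lambda'$ whenever $\Lambda'\subseteq\Lambda$. Thus a larger lattice is cheaper, and we can define

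$$d(\Lambda\mid\Lambda')=D(\Lambda')-D(\Lambda+\Lambda')=D(\Lambda\cap\Lambda')-D(\Lambda)\ge0. \tag{4}$$

This is the saving from adding $\Lambda$ to $\Lambda'$. It increases with $\Lambda$ and decreases with $\Lambda'$. It satisfies

$$d(\Lambda+\Lambda'\mid\Lambda'')=d(\Lambda'\mid\Lambda'')+d(\Lambda\mid\Lambda'+\Lambda''), \tag{5}$$

and hence the triangle inequality $d(\Lambda\mid\Lambda'')\le d(\Lambda\mid\Lambda')+d(\Lambda'\mid\Lambda'')$. For $Z\subseteq Y$, the modular law gives

$$d(Y\mid Z+\Lambda)=D\big(Z+(Y\cap\Lambda)\big)-D(Y). \tag{6}$$

We carry two settings through the proof. Theorem 1 uses only the first.

- In the *additive setting* all lattices are allowed, and we put $G=D$ and $\lambda=1$.
- In the *graded setting*, used in Section 4.1, all $v_i$ lie in $\mathbb F^k$ and only graded lattices are allowed. A graded lattice consists of the series $\sum_u z^uy_u$ with $y_u\in\Lambda_u$, where the subspaces $\Lambda_u\subseteq\mathbb F^k$ increase from $0$ to $\mathbb F^k$. Sums and intersections are taken degree by degree. We put $\lambda=e^{\eta L}$ and
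$$G(\Lambda)=\sum_{u\in\mathbb Z}\big(e^{\eta(u+1)}-e^{\eta u}\big)(k-\dim\Lambda_u).$$
If $\Lambda$ has a basis $z^{u_1}y_1,\dots,z^{u_k}y_k$ with $y_j\in\mathbb F^k$, then $G(\Lambda)=\sum_je^{\eta u_j}$.

Define $g$ from $G$ as $d$ is defined from $D$. In both settings, eqs. (4)–(6), the monotonicity and the triangle inequality hold for $G$ and $g$, and

$$g(z^L\Lambda\mid z^L\Lambda')=\lambda\,g(\Lambda\mid\Lambda'). \tag{7}$$

We now encode the offers. Let

$$w_j=z^{x_j}v_j,\qquad W_i=\sum_{j\ge i}\mathcal Ow_j,\qquad H_i=\operatorname{span}\{v_a:a\in A_i\},$$

where the span is over $\mathbb F((z))$, and let

$$p_i=\inf\{u\in\mathbb Z:\ z^uv_i\in W_{i+1}+H_i\}.$$

We denote the standard normal density and distribution function by $\phi$ and $\Phi$. We use three standard facts about a $\sigma$-Lipschitz function $Q$ of a standard Gaussian vector (see [17]). For $r\ge0$:

1. $\operatorname{Var}Q\le\sigma^2$.
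2. $\Pr(|Q-EQ|>r\sigma)\le2e^{-r^2/2}$.
3. If $\Pr(Q\ge t)\ge\Phi(a)$, then $\Pr(Q\ge t-r\sigma)\ge\Phi(a+r)$.

**Lemma 2** *At a forced decision $p_i=Q_i=\pm\infty$. At an unforced decision $|\eta p_i-Q_i|\le2(\kappa+k)\eta$, and, given the past, $Q_i$ is a $\sigma$-Lipschitz function of the future shocks. Moreover, for every $m>0$,*

$$\Pr\nolimits_i\big(Q_i>E_i[Q_i]+0.824\,\sigma\big)\le\tfrac14,\qquad E_i\big(E_i[Q_i]+m-Q_i\big)^+\le m+\frac{\sigma^2}{4m}. \tag{8}$$

**Proof.** A decline is forced exactly when $v_i\in H_i$. A purchase is forced exactly when $v_i$ is outside the span of $W_{i+1}+H_i$. This proves the first claim.

Consider an unforced decision. Let $\tilde C$ be defined as $C$, with $x_j$ in place of $X_j$ and $\operatorname{ord}\det$ in place of $\omega$. Then $|\eta\tilde C-C|\le(\kappa+k)\eta$. The image of $W_{i+1}$ modulo $H_i$ is a lattice in the quotient space. With respect to the form $\det(v_{A_i},\cdot)$, its determinant has order $\tilde C_{i+1}(A_i)$. By the minimality of $p_i$, the image of $z^{p_i}v_i$ extends to a basis of this lattice. The other basis vectors generate the image of $W_{i+1}$ modulo the span of $H_i$ and $v_i$. Hence

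$$\tilde C_{i+1}(A_i)=p_i+\tilde C_{i+1}(A_i\cup\{i\}),$$

which gives the approximation.

For a fixed $A_i$, the number $p_i$ is nondecreasing in each future price. Letting $\eta\to0$, so is $Q_i$. Also, raising all future prices by $t$ raises $Q_i$ by $t$. Therefore $Q_i$ is $1$-Lipschitz in the maximum norm of the prices, and so $\sigma$-Lipschitz in the shocks.

Let $r_0=\Phi^{-1}(3/4)$. If $\Pr_i(Q_i\ge t)\ge1/4$, then fact 3 gives

$$t-E_i[Q_i]\le E_i(t-Q_i)^+\le\sigma\int_0^\infty\Phi(r_0-r)\,dr=\sigma\big(\tfrac34r_0+\phi(r_0)\big)<0.824\,\sigma .$$

This proves the first inequality in eq. (8). The second follows from fact 1 and from $(m-y)^+\le m-y+y^2/(4m)$, applied to $y=Q_i-E_i[Q_i]$. ∎

**Definition 3** *Hindsight Lattice*

For a purchased offer $a$ let $T_a=H_{a+1}\cap W_a$. For $1\le i\le n+1$, the hindsight lattice is

$$M_i=W_i+z^{-L}\sum_{a\in A_i}T_a .$$

It contains the remaining offers, together with the past purchases at a discount. It spans the whole space because $A_i$ can be completed to a plan, and it is graded in the graded setting. We write $M_i(x)$ when we vary the integer prices while holding $A_i$ fixed. Then $M_i(x)$ shrinks when a coordinate of $x$ increases, and $M_i(x+1)=zM_i(x)$. It follows that $D(M_i(x))$ and $G(M_i(x))$ grow at most exponentially in $\max_j|x_j|$, so they are integrable. Note also that

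$$D(M_1)=\min_B\Big\{\operatorname{ord}\det v_B+\sum_{j\in B}x_j\Big\}. \tag{9}$$

**Lemma 3** *The following hold for every policy.*

1. *If offer $i$ is declined, then $M_i=M_{i+1}+\mathcal Ow_i$. If in addition $p_i+L\le x_i$, then $w_i\in z^LM_{i+1}$.*
2. *If offer $i$ is bought, then $M_i\subseteq M_{i+1}$.*
3. *Let $A=A_{n+1}$ and $u_a=\min\{x_a,p_a\}$. Then*
$$D(M_{n+1})=\operatorname{ord}\det v_A+\sum_{a\in A}(u_a-L).$$
*In the graded setting, $G(M_{n+1})=\sum_{a\in A}e^{\eta(u_a-L)}$.*

**Proof.** The first identity is immediate. If $p_i+L\le x_i$, then $w_i=z^Lw+h$ with $w\in W_{i+1}$ and $h\in H_i$. Hence $h\in H_i\cap W_i$. If $A_i$ is empty then $h=0$. Otherwise $h\in T_a\subseteq z^LM_{i+1}$ for the last purchase $a$. This proves part 1. Part 2 holds because $w_i\in T_i$.

For part 3, let $a\in A$. Since $W_a=W_{a+1}+\mathcal Oz^{x_a}v_a$, we have $z^uv_a\in W_a+H_a$ exactly when $u\ge u_a$. Thus the image of $T_a$ modulo $H_a$ is generated by some $s_a\in T_a$ with $s_a\equiv z^{u_a}v_a$. In the graded setting, we can keep only the term of degree $u_a$ and take $s_a\in z^{u_a}\mathbb F^k$.

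If $a'$ is the previous purchase, then $T_a\cap H_a=H_{a'+1}\cap W_a\subseteq T_{a'}$. For the first purchase this intersection is $0$. By induction, the vectors $s_a$ generate $\sum_aT_a$. So the $z^{-L}s_a$ form a basis of $M_{n+1}$ that is triangular with respect to $v_A$, and both formulas follow. ∎

### 3.2 Comparison of two price scenarios

Let $\psi(c)=\int_0^\infty t\,\phi(c+t)\,dt=\phi(c)-c(1-\Phi(c))$. From now on we fix $c>0$ and assume that

$$L\ge1+\frac{\pi c\sigma}{2\eta},\qquad \rho\ge\frac{\psi(c)}{c},\qquad \gamma=2+\frac1\rho . \tag{10}$$

In this subsection, $x$ and $x'$ are independent copies of $\lfloor f(\zeta)/\eta\rfloor\in\mathbb Z^n$, where $\zeta$ is a standard Gaussian vector and $f$ is any map with $\sigma$-Lipschitz coordinates. The next lemma says that an independent scenario, marked up by $L$, adds little to the true one. Its constant involves neither $n$ nor $k$.

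**Lemma 4** *Let $U$ map $\mathbb Z^n$ to lattices. Suppose that $U(x)$ shrinks when a coordinate of $x$ increases, and that $|G(U(x))|$ grows at most exponentially. Then*

$$E\,g\big(U(x'+L)\mid U(x)\big)\le\rho\,E\big[G(U(x+L))-G(U(x))\big].$$

**Proof.** Let $\epsilon$ be a random vector with a smooth density supported in $(0,1)^n$. For $y,y'\in\mathbb R^n$ put

$$\bar G(y)=E_\epsilon\,G\big(U(\lfloor y+\epsilon\rfloor)\big),\qquad \bar g(y\mid y')=E_\epsilon\,g\big(U(\lfloor y+\epsilon\rfloor)\mid U(\lfloor y'+\epsilon\rfloor)\big).$$

The function $\bar G$ is smooth, its partial derivatives are nonnegative, and they grow at most exponentially. This justifies the interchanges of integrals below.

The value of $U$ at the coordinatewise maximum of two vectors lies in the intersection of its values at these vectors. So eq. (4) gives $\bar g(y\mid y')\le\bar G(y\vee y')-\bar G(y)$. Let $y(t)$, $0\le t\le\pi/2$, be a Lipschitz path. We apply the triangle inequality along a partition, expand $\bar G$ to first order, and refine the partition. This yields

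$$\bar g\big(y(0)\mid y(\pi/2)\big)\le\int_0^{\pi/2}\sum_j\partial_j\bar G(y(t))\,\big(\dot y_j(t)\big)^+dt. \tag{11}$$

Let $\zeta$ and $\zeta'$ generate $x$ and $x'$, and let $\nu=2(L-1)/\pi$. We use the path

$$\zeta_t=\zeta'\cos t+\zeta\sin t,\qquad y(t)=f(\zeta_t)/\eta+L-1-\nu t .$$

For each $t$, the vectors $\zeta_t$ and $\dot\zeta_t$ are independent standard Gaussians, and $f$ is almost surely differentiable at $\zeta_t$. Given $\zeta_t$, the derivative $\dot y_j(t)$ is therefore normal, with mean $-\nu$ and standard deviation at most $\sigma/\eta\le\nu/c$. Hence

$$E\big[(\dot y_j)^+\mid\zeta_t\big]\le\frac\nu c\,\psi(c)\le-\rho\,E\big[\dot y_j\mid\zeta_t\big].$$

The factors $\partial_j\bar G(y(t))$ are nonnegative and depend only on $\zeta_t$. Taking expectations in eq. (11), we get

$$E\,\bar g\big(y(0)\mid y(\pi/2)\big)\le\rho\,E\big[\bar G(y(0))-\bar G(y(\pi/2))\big].$$

Finally, $\lfloor y(0)+\epsilon\rfloor\le x'+L$ and $\lfloor y(\pi/2)+\epsilon\rfloor\ge x$. By monotonicity, the left side is at least the left side of the lemma, and the right side is at most its right side. ∎

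**Definition 4** *Supported Lattice*

A *step* of a lattice $Y$ is a lattice $Z$ with $zY\subseteq Z\subsetneq Y$. In the graded setting we also require that $Z$ differ from $Y$ in exactly one degree. A deterministic lattice $Y$ is *supported* by a random lattice $\Lambda$ if every step $Z$ of $Y$ satisfies

$$E\,d(Y\mid Z+\Lambda)\le\tfrac12\,d(Y\mid Z). \tag{12}$$

A step is *tight* if equality holds.

Since $Y/zY\cong\mathbb F^k$ is finite, $Y$ has finitely many steps. By eq. (6), for each step $Z$ there is a number $\alpha>0$ such that

$$g(Y\mid Z)=\alpha\,d(Y\mid Z),\qquad g(Y\mid Z+\Lambda)=\alpha\,d(Y\mid Z+\Lambda)\quad\text{for all }\Lambda. \tag{13}$$

**Lemma 5** *Let $Y$ be supported by $\Lambda$.*

1. *Eq. (12) holds for every lattice $Z\subseteq Y$.*
2. *Every tight step of $Y$ is itself supported by $\Lambda$.*
3. *If $\Lambda=z^LM_i(x)$, for a fixed $A_i$, then $E\,d(Y\mid Z+M_i(x))\le d(Y\mid Z)/\gamma$ for every step $Z$.*

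**Proof.** Eq. (12) holds whenever $zY\subseteq Z\subseteq Y$. In the graded setting this follows by summing over the degrees. For a general $Z\subseteq Y$, put $Y^j=Z+z^jY$, so that $Y^0=Y$ and $Y^j=Z$ for large $j$. Multiplication by $z^j$ maps $Y$ onto $Y^j/Y^{j+1}$, with kernel $Z^j=Y\cap z^{-j}Y^{j+1}\supseteq zY$. It also maps $Y\cap\Lambda$ into $Y^j\cap\Lambda$. By eq. (6),

$$d(Y^j\mid Y^{j+1})=d(Y\mid Z^j),\qquad d(Y^j\mid Y^{j+1}+\Lambda)\le d(Y\mid Z^j+\Lambda).$$

Applying eq. (12) to each $Z^j$ and summing over $j$ proves part 1.

For part 2, let $Z$ be tight and let $Z'\subseteq Z$. Subtract the equality for $(Y,Z)$ from the inequality for $(Y,Z')$. By eq. (5), the result is the inequality for $(Z,Z')$.

For part 3, let $U(x)=Z+(Y\cap M_i(x))$, and put

$$q=E\,d(Y\mid U(x)),\qquad q^+=E\,d(Y\mid U(x+L)).$$

By eq. (6), $q$ is the quantity to be bounded, and $q^+\le\frac12d(Y\mid Z)$. By eqs. (5) and (6),

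$$d(Y\mid U(x))=d\big(Y\mid U(x)+z^LM_i(x')\big)+d\big(U(x'+L)\mid U(x)\big).$$

Condition on $x$ and apply part 1 to the sublattice $U(x)$. The first term then has expectation at most $q/2$. By Lemma 4 in the additive setting, the second has expectation at most $\rho(q^+-q)$. Hence $(\frac12+\rho)q\le\rho q^+$, which gives $q\le d(Y\mid Z)/\gamma$. ∎

### 3.3 The cost of waiting

The following lemma is the core of the proof. It bounds the combined effect of all declined offers.

**Lemma 6** *Assume eq. (10) and $\gamma\ge4\lambda$. Suppose that a policy declines offer $i$ only when*

$$\Pr\nolimits_i(p_i+L\le x_i)\ge\tfrac34. \tag{14}$$

*Let $\Delta=E[G(z^LM_1)-G(M_1)]$. Then*

$$E\big[\gamma\,G(M_{n+1})-3\,G(z^LM_{n+1})\big]\le(\gamma-3)\,E\,G(M_1)+6\rho\Delta .$$

**Proof.** We reveal the shocks gradually. Write $\xi_i=\beta_i-\beta_{i-1}$ for a standard Brownian motion $\beta$, and let $E_t$ denote conditioning on $\beta$ up to time $t$. At integer times this agrees with $E_i$ on functions of the shocks. Every martingale of the Brownian filtration has a continuous version [24, Chapter V]. By the strong Markov property, given the past at a stopping time, each shock is a known vector plus a fresh standard Gaussian multiplied by a factor in $[0,1]$. So the results of Section 3.2 apply to the conditional law of $x$ at every stopping time.

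Let $M$ denote the current hindsight lattice. It equals $M_i$ from time $i-1$ until decision $i$ is taken at time $i$. Put $\bar M=z^LM$. We maintain a lattice $Y$, the *reserve*, which is determined by the past and is supported by $\bar M$ under the current conditional law. We track the random variable

$$J=\gamma\,G(M+Y)-4\,G(\bar M+Y)+G(Y).$$

It depends on future prices, but it changes only when $M$ or $Y$ is replaced. We show that no replacement increases its expectation.

*Initial reserve.* With $M=M_1$, put

$$\delta(Y)=E\big[g(Y\mid\bar M)+g(\bar M\mid Y)\big]=E\big[2g(\bar M\mid Y)+G(\bar M)\big]-G(Y).$$

If $Y$ is drawn as an independent copy of $M_1$, Lemma 4 shows that the average of $\delta(Y)$ is at most $(1+2\rho)\Delta$. Fix a lattice $Y$ with $\delta(Y)\le(1+2\rho)\Delta$.

As long as some step $Z$ violates eq. (12) for $\Lambda=\bar M$, replace $Y$ by $Z$. This changes $\delta$ by $g(Y\mid Z)-2E\,g(Y\mid Z+\bar M)$, which is negative by eq. (13). It also lowers the nonnegative number $E\,d(Y\mid\bar M)$ by at least $1/2$. So we reach a supported lattice $Y_0$ after finitely many replacements. Since

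$$J=\gamma\,G(M+Y)-3G(\bar M)+3g(Y\mid\bar M)+g(\bar M\mid Y),$$

the initial value of $J$ satisfies

$$E\,J\le\gamma\,E\,G(M_1)-3E\,G(z^LM_1)+3\delta(Y_0)\le(\gamma-3)\,E\,G(M_1)+6\rho\Delta. \tag{15}$$

*Between decisions.* Whenever $Y$ has a tight step $Z$ under $E_t$, we replace $Y$ by $Z$, breaking ties by a fixed enumeration of the lattices. We call this a *release*. The finitely many processes $E_t\,d(Y\mid Z+\bar M)$ are continuous. Hence $Y$ stays supported up to and including the stopping time $\tau$ at which a step first becomes tight. By Lemma 5(2), the new reserve is supported as well. By tightness, Lemma 5(3) and eq. (13), the conditional expectation of the change in $J$ is

$$\gamma\,E_\tau\,g(Y\mid Z+M)-4E_\tau\,g(Y\mid Z+\bar M)+g(Y\mid Z)\le(1-2+1)\,g(Y\mid Z)=0 .$$

We check that these inequalities can be summed. The only vectors ever added to the reserve are the $w_i$, so always $Y\subseteq Y_0+M_1$. Over the releases between two decisions, the terms $d(Y\mid Z+\bar M)$ telescope to at most $d(Y_0+M_1\mid\bar M)$, which is integrable. Each term has conditional expectation at least $1/2$, so the expected number of releases is finite.

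The same argument with $g$ shows that the sum of the terms $g(Y\mid Z)$ is integrable. A release changes $J$ by at most $(\gamma+5)g(Y\mid Z)$ in absolute value. Thus $G(Y)$ and $J$ remain integrable, and the releases together do not increase $E\,J$.

*A declined offer.* If offer $i$ is declined, we replace $M_i$ by $M_{i+1}$ and $Y$ by $Y^+=Y+\mathcal Ow_i$. Write $\bar M=z^LM_i$. By Lemma 3(1),

$$M_{i+1}+Y^+=M_i+Y^+,\qquad z^LM_{i+1}+Y^+=\bar M+Y^+.$$

So $J$ increases by at most $4g(Y^+\mid Y+\bar M)-g(Y^+\mid Y)$. The saving $g(Y^+\mid Y+\bar M)$ never exceeds $g(Y^+\mid Y)$, and it vanishes when $w_i\in\bar M$. By eq. (14) and Lemma 3(1), this event has conditional probability at least $3/4$. Hence $E\,J$ does not increase.

To see that $Y^+$ is supported, let $Z$ be one of its steps. As $L\ge1$, we have $z^Lw_i\in Z$, so $Z+z^LM_{i+1}=Z+\bar M$. By eq. (5) and monotonicity,

$$d(Y^+\mid Z+\bar M)\le d\big(Y\mid(Y\cap Z)+\bar M\big)+d(Y^+\mid Y+Z+\bar M).$$

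By Lemma 5(1), the first term has conditional expectation at most $\frac12d(Y\mid Y\cap Z)=\frac12d(Y\mid Z)$. The second vanishes when $w_i\in\bar M$, so its conditional expectation is at most $\frac14d(Y^+\mid Y+Z)$. By eq. (5), the total is at most $\frac12d(Y^+\mid Z)$, as required.

*A purchase.* If offer $i$ is bought, we keep $Y$. It remains supported because $M_{i+1}\supseteq M_i$. The change in $J$ is

$$-\gamma\,g(M_{i+1}\mid M_i+Y)+4\,g(z^LM_{i+1}\mid z^LM_i+Y).$$

Since $Y\supseteq z^LY$, eq. (7) bounds this by $(4\lambda-\gamma)\,g(M_{i+1}\mid M_i+Y)\le0$.

*End of the horizon.* After the last decision $\bar M$ is known. Lemma 5(1) with $Z=Y\cap\bar M$ gives $d(Y\mid\bar M)\le\frac12d(Y\mid\bar M)$. So $Y\subseteq\bar M\subseteq M$, and the final value of $J$ is at least $\gamma G(M_{n+1})-3G(z^LM_{n+1})$. Together with eq. (15), this proves the lemma. ∎

### 3.4 Threshold Function

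**Proof of Theorem 1.** We use the additive setting with $c=1$. Since $\psi(1)=0.08331\ldots<1/12$, we can take $\rho=1/12$ and $\gamma=14$. Let $\ell=\pi\sigma/2$ and $L=1+\lceil\ell/\eta\rceil$. The policy does not depend on $\eta$, and we will let $\eta\to0$.

First we verify eq. (14). At a forced decline $p_i=-\infty$. At an unforced decline, eqs. (3) and (8) show that with conditional probability at least $3/4$,

$$Q_i\le E_i[Q_i]+0.824\,\sigma<X_i-1.576\,\sigma<X_i-\ell-0.005\,\sigma .$$

All rounding errors are $O(\eta)$, uniformly in the prices. So this event implies $p_i+L\le x_i$ when $\eta$ is small.

Since $D(z^L\Lambda)=D(\Lambda)+kL$, Lemma 6 gives

$$E\,D(M_{n+1})\le E\,D(M_1)+\tfrac7{22}\,kL .$$

We substitute eq. (9) and Lemma 3(3), multiply by $\eta$, and let $\eta\to0$. The result is

$$V_{\mathbf b}\le V^P+\tfrac{29}{22}\,k\ell+E\sum_{a\in A_{n+1}}(X_a-Q_a)^+ .$$

A forced purchase contributes nothing to the last sum. At an unforced purchase $X_a\le E_a[Q_a]+2.8\sigma$, so eq. (8) bounds the conditional expectation of its term by $(2.8+1/11.2)\sigma$. There are exactly $k$ purchases, and $29\pi/44+2.8+1/11.2<4.96$. ∎

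The width of the interval in eq. (3) allows us to estimate the threshold by simulation.

**Algorithm 1** *Threshold Function*

1. Set $A=\emptyset$ and $R=\lceil150\ln(23n)\rceil$.
2. For $i=1,\dots,n$:

    2.1. If the decision is forced, take it, update $A$, and move to the next offer.

    2.2. Simulate $R$ independent continuations of the prices, given the past.

    2.3. For each continuation compute $C_{i+1}(A)-C_{i+1}(A\cup\{i\})$.

    2.4. Set $b_i$ to the average of these $R$ numbers plus $2.6\,\sigma$.

    2.5. If $X_i\le b_i$, buy the item and add $i$ to $A$.

**Corollary 1** *Under the assumptions of Theorem 1 on costs and prices, the expected cost of Algorithm 1 is at most $V^P+5\sigma k$. In a supply network it solves $O(\log n)$ minimum cost flow problems per offer.*

**Proof.** The average in step 2.4 is a $(\sigma/\sqrt R)$-Lipschitz function of the simulated shocks. By fact 2, eq. (3) fails for some $i$ with probability at most $2ne^{-R/50}$.

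Define the *loss* as the realized cost minus $C_1(\emptyset)$. It is nonnegative. If eq. (3) never fails, the algorithm agrees with the policy that clips each $b_i$ to the interval in eq. (3). Conditioning on the simulated shocks, Theorem 1 bounds the expected loss of that policy by $4.96\,\sigma k$.

For the remaining event, we telescope $C_i(A_i)=\min\{C_{i+1}(A_i),\,X_i+C_{i+1}(A_i\cup\{i\})\}$, as in [27]. The loss is the sum of $(X_i-Q_i)^+$ over purchases and $(Q_i-X_i)^+$ over declines. Forced terms vanish. Every other term is at most $|Q_i-b_i|$, whose conditional second moment is at most $(1+1/R+2.6^2)\sigma^2\le9\sigma^2$. By the Cauchy–Schwarz inequality, the failure event contributes at most $3n\sigma\sqrt{2n}\,e^{-R/100}<0.04\,\sigma$. ∎

## 4 Policy Properties

We first show that the order $\sigma k$ is optimal.

**Lemma 7** *For every $k$ and $\sigma$, there are supply networks with Gaussian prices in which $V-V^P$ is arbitrarily close to $\sqrt{2/\pi}\,\sigma k$.*

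**Proof.** Take $k$ isolated nodes, each with one demand and $N$ offers. At each node let the prices form an independent centered Gaussian random walk with step variance $\sigma^2/N$. By optional stopping, every policy has expected cost $0$. As $N\to\infty$, the expected minimum of each walk tends to that of a Brownian motion with terminal variance $\sigma^2$, which is $-\sqrt{2/\pi}\,\sigma$. ∎

Next, two more familiar rules do not satisfy Theorem 1 with any constant.

**Lemma 8** *Let $k=1$ and $\omega=0$, with Gaussian prices of variance at most $\sigma^2$.*

1. *The rule $b_i=E_i[Q_i]$, which has no margin, can have expected loss at least $(n-2)\sigma/(4\sqrt n)$.*
2. *The rule that reoptimizes with future prices replaced by their conditional means can have expected loss $(1-o(1))\sigma\sqrt{2\ln n}$.*

**Proof.** For part 1, let $s=\sigma/\sqrt n$ and $X_i=s\sum_{j\le i}(\frac14+\xi_j)$, with scalar shocks. Since $\psi(1/4)>0.28$, for $i\le n-2$ we have

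$$E_i[Q_i]\le E_i\min\{X_{i+1},X_{i+2}\}=X_i+s\big(\tfrac14-\psi(\tfrac14)\big)<X_i .$$

So the rule declines the first $n-2$ offers and pays at least $(n-1)s/4$ in expectation, whereas $V^P\le s/4$.

For part 2, take independent $N(0,\sigma^2)$ prices. The rule buys at the first nonpositive price, or at the deadline, and pays at least $-\sqrt{2/\pi}\,\sigma$ in expectation. The clairvoyant pays $-(1-o(1))\sigma\sqrt{2\ln n}$. ∎

The assumptions on the cost and on the joint law of the prices are both needed.

**Lemma 9** *The ratio $(V-V^P)/(\sigma k)$ is unbounded in each of the following cases:*

1. *the prices are independent Gaussians and $\omega$ is arbitrary;*
2. *$k=1$, $\omega=0$, and each price is $N(0,\sigma^2)$, but the joint law is arbitrary.*

**Proof.** For case 1, let $k=2$, and let the plans be the pairs $\{j,N+j\}$, $j\le N$, with zero logistic cost. The first $N$ prices are $0$, and the last $N$ are independent $N(0,\sigma^2)$. Then $V=0$ and $V^P\sim-\sigma\sqrt{2\ln N}$.

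For case 2, take two independent blocks, of $N$ and of $N^4$ offers. The first contains one bargain, and the second contains one bargain with probability $1/2$. Each bargain has a uniformly random position in its block. Its price is drawn from the lower tail of $N(0,\sigma^2)$ of mass $1/N$ in the first block, and of mass $1/(2N^4)$ in the second. All other offers of a block share one price, drawn from the complement of that tail. Every price is then $N(0,\sigma^2)$.

Put $h=\sigma\sqrt{2\ln N}$. Up to errors of mean absolute size $o(h)$, the minimum of the first block is $-h$, and that of the second is $-2h$ or $0$ with equal probabilities. A policy must leave the first block without information on the second. So $V\ge-h-o(h)$, while $V^P=-\frac32h+o(h)$. ∎

### 4.1 Threshold function under log-normal prices

Commodity models often assume that the logarithm of the price reverts to a mean [25]. Accordingly, in this subsection offer $i$ costs $e^{X_i}$, where the $X_i$ satisfy eq. (2). The plans are the bases of a matroid representable over some field, and there is no further logistic cost. We let $V_{\mathbf b}$ and $V^P$ refer to the total cost $\sum_{i\in B}e^{X_i}$.

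This covers the deadlines and capacities of any supply network: take zero arc costs in Appendix 1. Discounting is a shift of the means. An offer dependent holding cost $h_i\ge0$ is also allowed, because $\ln(e^{X_i}+h_i)$ is again $\sigma$-Lipschitz. The indifference price $Q_i$ is computed as before from the log-prices $X_j$, with $\omega\in\{0,\infty\}$.

**Theorem 2** *Let $\ell=\pi\sigma(1+\pi\sigma)/2$. The threshold policy with $b_i=E_i[Q_i]+\ell+0.83\,\sigma$ satisfies*

$$V_{\mathbf b}\le e^{6\sigma+10\sigma^2}\,V^P .$$

*Conversely, for every $\sigma$ there is an instance in which every policy pays $V^P/(2\Phi(-\sigma/2))$. Hence the best possible ratio is $e^{\Theta(\sigma+\sigma^2)}$.*

**Proof.** We use the graded setting with $c=1+\pi\sigma$ and $L=1+\lceil\ell/\eta\rceil$. For $t\ge0$ we have $\phi(c+t)\le e^{-(c^2-1)/2}\phi(1+t)$, and $(c^2-1)/2\ge\ell$. So $\psi(c)\le e^{-\ell}\psi(1)$, and we can take

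$$\rho=e^{-\ell}/12,\qquad\gamma=2+12e^\ell .$$

As $\eta\to0$ we have $\lambda\to e^\ell$. Thus for small $\eta$ we have $\gamma\ge4\lambda$, and eq. (14) follows from eq. (8) as in the proof of Theorem 1. Since $G(z^L\Lambda)=\lambda G(\Lambda)$, Lemma 6 gives

$$E\,G(M_{n+1})\le\Big(1+\frac{(3+6\rho)(\lambda-1)}{\gamma-3\lambda}\Big)E\,G(M_1).$$

The component of $M_1$ in degree $u$ is the span of the $v_j$ with $x_j\le u$. By the greedy algorithm, $G(M_1)$ is the minimum of $\sum_{j\in B}e^{\eta x_j}$ over the bases $B$. We substitute Lemma 3(3) and let $\eta\to0$. Using $1-e^{-\ell}\le\min\{\ell,1\}\le\pi\sigma$, we get

$$e^{-\ell}\,E\sum_{a\in A_{n+1}}e^{\min\{X_a,Q_a\}}\le\Big(1+\tfrac7{18}(1-e^{-\ell})\Big)V^P\le e^{7\pi\sigma/18}\,V^P .$$

Let $m=\ell+0.83\sigma$, so that $m\ge2.4\sigma$. At each purchase, Jensen's inequality and eq. (8) give

$$E_a\,e^{\min\{X_a,Q_a\}}\ge e^{X_a-m-\sigma^2/(4m)} .$$

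Therefore

$$\ln\frac{V_{\mathbf b}}{V^P}\le2\ell+\Big(0.83+\frac1{9.6}+\frac{7\pi}{18}\Big)\sigma\le6\sigma+10\sigma^2 .$$

For the converse, take $k=1$ and two offers, with prices $1$ and $e^{\sigma\xi_2-\sigma^2/2}$. Every policy pays $1$ in expectation, and $V^P=2\Phi(-\sigma/2)$. The logarithm of the ratio is asymptotic to $\sigma/\sqrt{2\pi}$ as $\sigma\to0$, and to $\sigma^2/8$ as $\sigma\to\infty$. ∎

## 5 Conclusion

We have shown that, in any single commodity supply network with known demand, perfect foresight of Gaussian prices is worth at most five standard deviations per item. For mean-reverting prices this bound holds uniformly over all horizons. It is achieved by a threshold policy that requires only price simulation and deterministic optimization, provided that a fixed margin in favor of buying is added to the hindsight indifference price. For log-normal prices the same method gives a cost ratio that depends only on the variance bound for the log-prices.

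We have not tried to optimize the additive constant, whose best value lies between $\sqrt{2/\pi}$ and $4.96$. The proof uses intersections of lattices, so it does not extend directly to matroids that have no linear representation. Those matroids, and random demand, remain open.

## References

[1] Berling, P., and Martínez-de-Albéniz, V. (2011). Optimal inventory policies when purchase price and demand are stochastic. *Operations Research*, **59(1)**, 109-124.

[2] Brown, D. B., Smith, J. E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*, **58(4)**, 785-801.

[3] Caragiannis, I., Gravin, N., Lu, P., and Wang, Z. (2021). Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. *Conference on Web and Internet Economics*.

[4] Chong, E. K. P., Givan, R. L., and Chang, H. S. (2000). A framework for simulation-based network control via hindsight optimization. *IEEE Conference on Decision and Control*.

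[5] Correa, J., Fichtl, M., Jlibene, R., Laraki, R., Livanos, V., Schewior, K., and Verdugo, V. (2026). Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887.

[6] Dourban, A., and Yedidsion, L. (2017). Optimal purchasing policy for mean-reverting items in a finite horizon. arXiv preprint.

[7] Dress, A. W. M., and Wenzel, W. (1992). Valuated matroids. *Advances in Mathematics*, **93(2)**, 214-250.

[8] Feldman, M., Svensson, O., and Zenklusen, R. (2016). Online contention resolution schemes. *ACM-SIAM Symposium on Discrete Algorithms*.

[9] Goel, A., and Gutierrez, G. J. (2011). Multiechelon procurement and distribution policies for traded commodities. *Management Science*, **57(12)**, 2228-2244.

[10] Golabi, K. (1985). Optimal inventory policies when ordering prices are random. *Operations Research*, **33(3)**, 575-588.

[11] Harder, G., and Narasimhan, M. S. (1975). On the cohomology groups of moduli spaces of vector bundles on curves. *Mathematische Annalen*, **212**, 215-248.

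[12] Hill, T. P., and Kertz, R. P. (1992). A survey of prophet inequalities in optimal stopping theory. *Contemporary Mathematics*, **125**, 191-207.

[13] Immorlica, N., Singla, S., and Waggoner, B. (2020). Prophet inequalities with linear correlations and augmentations. arXiv:2001.10600.

[14] Kalymon, B. A. (1971). Stochastic prices in a single-item inventory purchasing model. *Operations Research*, **19(6)**, 1434-1458.

[15] Kleinberg, R., and Weinberg, S. M. (2012). Matroid prophet inequalities. *ACM Symposium on Theory of Computing*.

[16] Krengel, U., and Sucheston, L. (1977). Semiamarts and finite values. *Bulletin of the American Mathematical Society*, **83(4)**, 745-747.

[17] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

[18] Livanos, V., and Mehta, R. (2022). Prophet inequalities for cost minimization. arXiv:2209.07988.

[19] Livanos, V., Patton, K., and Singla, S. (2024). Improved mechanisms and prophet inequalities for graphical dependencies. *ACM Conference on Economics and Computation*.

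[20] Mercier, L., and Van Hentenryck, P. (2007). Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. *International Joint Conference on Artificial Intelligence*.

[21] Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

[22] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, **1206**, 167-241.

[23] Rado, R. (1957). Note on independence functions. *Proceedings of the London Mathematical Society*, **7**, 300-320.

[24] Revuz, D., and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

[25] Schwartz, E. S. (1997). The stochastic behavior of commodity prices: implications for valuation and hedging. *The Journal of Finance*, **52(3)**, 923-973.

[26] Secomandi, N. (2015). Merchant commodity storage practice revisited. *Operations Research*, **63(5)**, 1131-1143.

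[27] Vera, A., and Banerjee, S. (2021). The Bayesian prophet: a low-regret framework for online decision making. *Management Science*, **67(3)**, 1368-1391.

**Appendix 1** *Proof of Lemma 1.*

**Proof.** A finite matroid that is representable over some field is representable over a finite field (Rado [23]). Such a representation has $v_i\in\mathbb F^k$ and $\operatorname{ord}\det v_B=0$ for every basis $B$. This proves the second claim.

For a network we use the standard expression of matchings by determinants (see [21]). The arc costs are nonnegative, so some optimal flow is a sum of $k$ simple paths. We may therefore cap all capacities at $k$, and then split each arc into arcs of capacity one. Let $\kappa$ be the number of these arcs. For an arc $a$, let $m_a$ be its cost divided by $\eta$ and rounded down. This rounding changes the cost of any flow by at most $\kappa\eta$. For an offer $j$ put $m_j=0$.

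Form a matrix whose rows are indexed by the arcs and the $k$ demands, and whose columns are indexed by the arcs and the $n$ offers. Say that a column *enters* the head of its arc, or the node of its offer. Say that a row *leaves* the tail of its arc, or the node of its demand. With distinct indeterminates $y_{rs}$, the entry in row $r$ and column $s$ is

- $y_{rs}z^{m_s}$, if $s$ enters the node that $r$ leaves;
- $y_{rr}$, if $r=s$ is an arc;
- $0$, otherwise.

The first two cases are disjoint because the graph has no loops.

For a $k$-set $B$, consider the square submatrix on the arc columns and the columns in $B$. A nonzero term of its determinant is a perfect matching of rows to columns. Discard the arcs that are matched to themselves. At each node, the remaining entering columns are matched bijectively to the remaining leaving rows. So the remaining arcs form a flow from $B$ to the demands, and the exponent of $z$ in the term is the rounded cost of this flow. Conversely, every integer flow arises from such a matching.

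Different matchings give different monomials in the $y_{rs}$. So the determinant vanishes if $B$ is not a plan. If $B$ is a plan, its order is the minimum rounded cost of a flow, and its lowest coefficient is a nonzero polynomial over $\mathbb F_2$. The product of these polynomials over all plans is nonzero at some point over a finite extension $\mathbb F$ of $\mathbb F_2$. Substituting this point for the indeterminates preserves all the orders.

Since a plan exists, the arc columns are now linearly independent over $\mathbb F((z))$. Multiply the matrix on the left by a matrix of determinant one that turns them into the first $\kappa$ unit vectors. Let $v_j$ consist of the last $k$ entries of the column of offer $j$. Then $\det v_B$ equals the determinant considered above, and Definition 1 is satisfied. ∎
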